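# Minimax Bounds for Bandits with Expert Advice in Terms of Vote Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with expert advice, agreement among the experts makes exploration cheaper. McMahan and Streeter [MS09] proved a regret bound of $\mathcal{O}(\sqrt{SG\log M})$, where $M$ is the number of experts, $G$ bounds the reward of the best one, and $S$ is an effective number of recommended actions. That bound and its later refinements charge as much for an action backed by one expert as for an action backed by half of them. We give an algorithm with the same inputs and regret

$$\mathcal{O}\Big(\sqrt{SG\log\big(e\min\{M,G\}/S\big)}+\sum_{j\ge1}\sqrt{2^jS_jG}\Big)$$

for $G\ge S$, where $S_j$ counts only the actions backed by roughly $2^{2^j}$ or more experts. This is always $\mathcal{O}(\sqrt{SG\log(eM/S)})$. When most actions have few backers, it replaces the product $S\log M$ by the sum $S\log G+\log M$. A second version of the algorithm has no parameters and improves the best known bound in terms of chi-squared capacity in the same way. For deterministic experts and adaptive adversaries, we determine the minimax regret up to a universal constant for every horizon and every profile $(S_j)$.

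## 1 Introduction

A bandit algorithm repeatedly picks one of $A$ actions and sees the reward of that action only. In many applications no single action is a useful benchmark, and it is more natural to compete with a set of $M$ experts, each of which recommends an action, or a distribution over actions, on each of $T$ rounds. The EXP4 algorithm [ACBFS02] does this with regret $\mathcal{O}(\sqrt{AG\log M})$, where $G\le T$ bounds the reward of the best expert.

McMahan and Streeter [MS09] showed that $A$ can be replaced by a parameter $S\le\min\{A,M\}$ that measures disagreement. Later work replaced $S$ by a chi-squared capacity and sharpened the logarithm [ECMR24, CEEO25]. All of these measures depend only on the *set* of recommendations made on a round, and ignore how many experts make each one. For deterministic experts they reduce to counting distinct recommended actions. A few stray experts in a very large class can therefore inflate the factor that multiplies $\log M$.

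We show that the cost of an action depends on the number of experts behind it, and we find the dependence. The difficulty is that the groups change from round to round, and the best expert may be one of the few dissenters. Thus we can neither discard small groups nor assign a separate learner to each group. Our algorithm, WEXP (for Weight-dependent learning rates), lets an expert's learning rate depend on its current weight. Experts with extremely small weight move quickly. The few backers of an unpopular action may then move erratically, but they slow down before their total weight becomes significant. Only popular actions need heavy exploration.

| Alg | Order of bound | Example | Reference |
|---|---|---|---|
| EXP4 | $\sqrt{AG\log M}$ | $d\sqrt T$ | [ACBFS02] |
| NEXP | $\sqrt{SG\log M}$ | $d\sqrt T$ | [MS09] |
| $q$-FTRL | $\sqrt{\bar CT\log(eM/\max\{1,\bar C\})}+\log M$ | $d\sqrt T$ | [CEEO25] |
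| WEXP | Theorems 3 and 5 | $\sqrt{dT\log T}$ | this paper |

Table 1: Bounds on expected regret; $\bar C$ is the average capacity. In the example $M=2^d$, $A=d+2$ and $G=T\ge d$. On each round some $d$ experts recommend actions of their own, and the rest split between the other two actions. At $T=d^2$ the earlier bounds are linear in $T$, and ours is $\mathcal{O}(T^{3/4}\sqrt{\log T})$.

Section 2 sets up the problem, states the main result and compares it with earlier bounds. Section 3 gives examples, and Section 4 reviews related work. Section 5 presents the algorithm and its analysis. Section 6 proves the matching lower bounds.

## 2 Preliminaries

There are $A$ actions and $M\ge2$ experts. On round $t$ an adversary chooses a reward vector $r_t\in[0,1]^A$ and, for each expert $i$, a distribution $e_{i,t}$ on actions. The algorithm sees the advice, draws an action $a_t$, and observes $r_t(a_t)$. The adversary may use $a_1,\dots,a_{t-1}$. We write

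$$G_i=\sum_{t=1}^Te_{i,t}\cdot r_t,\qquad G_{\rm OPT}=\max_{1\le i\le M}E[G_i],\qquad G_{\rm ALG}=\sum_{t=1}^Tr_t(a_t),$$

and $\text{Regret}=G_{\rm OPT}-G_{\rm ALG}$. When the advice and rewards are fixed in advance, this is the setting of [MS09]. We use $E_t$ for expectation over the draw of $a_t$, and drop the subscript $t$ within a round. Constants hidden by $\mathcal{O}$, $\Omega$ and $\Theta$ are universal.

**Our Main Result** Let $e^{(n)}_t(a)$ be the $n$-th largest of $e_{1,t}(a),\dots,e_{M,t}(a)$, taken to be zero if $n>M$, and define

$$s_t(n)=\sum_ae_t^{(n)}(a).$$

The quantity studied in [MS09] is $s_t(1)$. For deterministic experts, $s_t(n)$ is the number of actions with at least $n$ votes. In general $s_t(n)$ is nonincreasing in $n$ and sums to $M$, so $s_t(n)\le M/n$.

Let $n_j=2^{2^j-1}$, giving the sequence $1,2,8,128,\dots$, and let $J$ be the largest index with $n_J\le M$. A *profile* is a sequence

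$$S=S_0\ge S_1\ge\dots\ge S_J\ge1\qquad\text{with}\qquad S_j\le M/n_j.$$

An instance *obeys* the profile if $s_t(n_j)\le S_j$ always holds for all $t$ and $j$. Any instance with $s_t(1)\le S\le M$ obeys $S_j=\min\{S,M/n_j\}$, so this is no restriction. With $\ln_+x=\max\{0,\ln x\}$, put

$$\Lambda(S,G)=1+\ln_+\frac{\min\{M,G\}}{S},\qquad\Gamma=\sum_{j=1}^J\sqrt{2^jS_j}.$$

Theorem 3 shows that WEXP, given only $S$ and a bound $G\ge G_{\rm OPT}$, satisfies

$$E[\text{Regret}]\le24\sqrt G\,\Big(\sqrt{S\Lambda(S,G)}+\Gamma\Big).\tag{1}$$

Theorem 7 shows that for deterministic experts the minimax regret is

$$\Theta\Big(\min\Big\{T,\ \sqrt T\,\big(\sqrt{S\Lambda(S,T)}+\Gamma_-\big)\Big\}\Big),\qquad\text{where}\quad\Gamma_-=\sum_{j=1}^J\sqrt{2^j(S_j-1)}.\tag{2}$$

**Comparison to Previous Bounds** The main theorem of [MS09] gives $2.63\sqrt{SG\ln M}$. The right side of (1) is always $\mathcal{O}(\sqrt{SG\ln(eM/S)})$ by Corollary 4. Our constant is larger, but Table 1 shows that the improvement in order can be polynomial in the horizon.

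The strongest agreement-based bound we know of is that of Cesa-Bianchi et al. [CEEO25], shown in Table 1. It uses the capacity $C_t\le s_t(1)-1$, but it scales with $T$ and not with $G$. Theorem 5 is never worse than that bound by more than a constant factor, and it obtains the improvement in Table 1. It also removes the need for restarts and for knowledge of $T$.

The large gains occur when $\log M$ is much larger than $\log T$. This is unavoidable: for $M\le T$, the rate (2) is $\sqrt{ST\ln(eM/S)}$ for every profile.

## 3 Applications

**Confused Experts** Suppose that on each round all but $m$ experts agree, in the sense that $\sum_a\max_ie_{i,t}(a)\le k$ when the maximum is restricted to them. The other $m$ give arbitrary advice, and their identities may change on every round. Assume $k+m\le M$ and $G\ge1$. Then $s_t(n)\le k+m/n$, so we can take $\Gamma=\mathcal{O}(\sqrt{k\ln M}+\sqrt m)$, and (1) becomes

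$$\mathcal{O}\Big(\sqrt{G\,\big(k\ln M+m\ln(eG)\big)}\Big).$$

The bound of [MS09] has $(k+m)\ln M$ in place of the inner sum. Averaging the disagreement over rounds does not help, since some experts are confused on every round.

**A Long Tail of Advertisements** A large family of ad-selection rules may concentrate on a few ads for each query while still proposing many ads in total. Suppose the $k$-th most popular ad is proposed by at most $M^{1/k^2}$ rules. Then $s_t(n)\le\sqrt{\ln M/\ln n}$ for $n\ge2$, which gives $\Gamma=\mathcal{O}(\sqrt{\ln M})$. The regret is $\mathcal{O}(\sqrt{G\ln M}+\sqrt{SG\ln(eG)})$, so the term involving $M$ has the same order as in the full-information bound.

**A Single Dissenter** Suppose there are two actions, and at most one expert departs from the majority on each round. By (2), the minimax regret is $\Theta(\sqrt{T\log\min\{M,T\}})$. Thus the logarithm of the horizon in our bounds belongs to the problem.

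## 4 Related Work

Kale [Kal14] proved a worst-case bound of $\mathcal{O}(\sqrt{AT\log(M/A)})$ for $M\ge2A$. Seldin and Lugosi [SL16] gave a lower bound within a factor $\sqrt{\log A}$. Matching lower bounds were obtained for restricted learners in [Ito24, CEEO25], and for all learners, using an adaptive adversary, by Chase, Ito and Mehalel [CIM25]. This worst-case rate is the special case $S_j=\min\{A,\lfloor M/n_j\rfloor\}$ of (2). Eldowa et al. [ECMR24] introduced the capacity. Bounds in terms of the best *loss*, such as [ABL18] for expert advice and [Zha26] for ordinary bandits, form a separate line of work.

The closest precedent for using group sizes is due to Chen, He and Zhang [CHZ24]. Their arms are partitioned once and for all into groups of sizes $m_a$, and a pull reveals the losses of a whole group. The minimax regret is $\Theta(\sqrt{T\sum_a\log(1+m_a)})$. That formula fails in our problem, where the groups change. For one large group and $S-1$ singletons it would give $\sqrt{T(S+\log M)}$, while the true rate for $T\ge M$ is $\sqrt{ST\log(eM/S)}$.

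We borrow several tools. Separable regularizers for bandits go back to [AB10], and regularizers that behave differently at different weights appear in [BCL18]. The exploration floor and the extra expert in Theorem 3 extend those of [MS09]. Theorem 5 uses the centered estimates of [ECMR24], and applies the AdaHedge update [dREGK14] separately at each scale of weights. In the lower bounds, the default action and the idea of advancing a subproblem only when the learner samples it follow [Ito24, CIM25]. The proxies in Theorem 7 are in the spirit of branching experts [GCGM13].

## 5 Algorithms and Analysis

A *rate curve* is a measurable function $\eta:(0,1]\to(0,\infty)$ that is bounded and bounded away from zero. It specifies the learning rate of an expert as a function of its weight. Given the curve $\eta_t$ for round $t$, define

$$D_t(x,q)=\int_q^x\frac{x-u}{u\,\eta_t(u)}\,du\qquad(0\le x\le1,\ 0<q\le1).$$

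This is the Bregman divergence of a convex function with second derivative $1/(u\eta_t(u))$. A constant curve gives exponential weights. Figure 1 shows the algorithm, run on $N$ experts, where $N$ is $M$ or $M+1$.

> **Algorithm WEXP**
>
> **for** $t=1,2,\dots,T$ **do**
>
> 1. Observe the advice. Obtain a rate curve $\eta_t$ and an exploration floor $\mu_t(a)\ge0$ from the tuning strategy. Let $\gamma_t=\sum_a\mu_t(a)$.
> 2. Let $q_t$ be the distribution on experts that maximizes $\;q\cdot\sum_{\tau<t}y_\tau-\sum_iD_t(q_i,1/N)$.
> 3. Set $\tilde p_t=\sum_iq_{i,t}e_{i,t}$ and $p_t=(1-\gamma_t)\tilde p_t+\mu_t$.
> 4. Draw $a_t\sim p_t$, observe $r_t(a_t)$, and form the vector $y_t$ of reward estimates.

Figure 1: Algorithm WEXP. The objective in step 2 is separable, so that step is a search for one Lagrange multiplier.

**Tuning Strategies** We analyze two ways of choosing $\eta_t$, $\mu_t$ and $y_t$.

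*Rank, with inputs $S$ and $G$.* Let $\alpha=\frac14\sqrt{\Lambda(S,G)/(SG)}$ and $\alpha_{0,t}=\alpha$. For $1\le j\le J$ let

$$\hat S_{j,t}=\max\{1,s_1(n_j),\dots,s_t(n_j)\},\qquad\alpha_{j,t}=\max\Big\{\alpha,\ \tfrac14\sqrt{2^j/(\hat S_{j,t}G)}\Big\}.$$

These rates are nondecreasing in $j$ and nonincreasing in $t$. Put $\xi_j=\alpha/n_j^2$ for $j\ge1$, and let $j(x)$ be the number of indices $j\in\{1,\dots,J\}$ with $x<\xi_j$. Use

$$\eta_t(x)=\alpha_{j(x),t}+\alpha Sx,\qquad\mu_t(a)=8\max_{0\le j\le J}\alpha_{j,t}\,e_t^{(n_j)}(a),\qquad y_{i,t}=\frac{e_{i,t}(a_t)}{p_t(a_t)}\,r_t(a_t).$$

Add an expert $0$ with advice $e_{0,t}=\mu_t/\gamma_t$, so that $N=M+1$. The order statistics still refer to the original experts. If $\gamma_t$ ever exceeds $1/2$, play arbitrarily from then on; the bound will be trivial in that case.

*Scale, with no inputs.* Here $N=M$, $\mu_t=0$, and

$$y_{i,t}=\Big(1-\frac{e_{i,t}(a_t)}{p_t(a_t)}\Big)\big(1-r_t(a_t)\big).$$

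Let $\bar k=\lceil\log_2M\rceil$. An expert of weight $q$ is at *scale* $\min\{\bar k,\lfloor\log_2(1/q)\rfloor\}$, and $U_{k,t}$ denotes the set of experts at scale $k$ on round $t$. Let $I_k=[2^{-k-2},2^{-k+1}]$ for $0\le k<\bar k$, and let $I_{\bar k}=(0,2^{-\bar k+1}]$. Use

$$\frac1{\eta_t(x)}=\sum_{k:\,x\in I_k}b_{k,t},\qquad b_{k,1}=2,\qquad b_{k,t+1}=b_{k,t}+\delta_{k,t},$$

where

$$\delta_{k,t}=\sum_{i\in U_{k,t}}q_{i,t}\sum_a\min\Big\{|e_{i,t}(a)-p_t(a)|,\ \frac{(e_{i,t}(a)-p_t(a))^2}{b_{k,t}\,p_t(a)}\Big\}.$$

Actions that no expert recommends are left out of all sums.

Both strategies have $\eta_1\ge\eta_2\ge\cdots$ pointwise. Their analyses share two lemmas. The first is the usual follow-the-regularized-leader inequality in our notation. Define

$$B_t(q,y)=\max_{0\le x\le1}\big\{(x-q)y-D_t(x,q)\big\},\qquad P(\eta)=\int_0^1\frac{\min\{N,1/x\}}{\eta(x)}\,dx.$$

**Lemma 1** *If $\eta_1\ge\eta_2\ge\cdots$, then all weights $q_{i,t}$ are positive, and on every sample path every expert $i^*$ satisfies*

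$$\sum_{t=1}^T(y_{i^*,t}-q_t\cdot y_t)\le P(\eta_T)+\sum_{t=1}^T\sum_iB_t(q_{i,t},y_{i,t}).$$

**Proof:** Let $\Psi_t(q)=\sum_iD_t(q_i,1/N)$ and $Y_t=\sum_{\tau\le t}y_\tau$. Let $\Phi_t(Y)$ be the maximum of $q\cdot Y-\Psi_t(q)$ over distributions $q$. Then $\Phi_1(0)=0$, and $\Phi_{t+1}\le\Phi_t$ because $\Psi_{t+1}\ge\Psi_t$.

The slope of $D_t(\cdot,1/N)$ tends to $-\infty$ at zero. Hence $q_t$ is positive, and $Y_{t-1}-\nabla\Psi_t(q_t)$ is a multiple of the all-ones vector. For every distribution $q$ it follows that

$$q\cdot Y_t-\Psi_t(q)=\Phi_t(Y_{t-1})+q_t\cdot y_t+\sum_i\big[(q_i-q_{i,t})y_{i,t}-D_t(q_i,q_{i,t})\big].$$

Therefore $\Phi_t(Y_t)\le\Phi_t(Y_{t-1})+q_t\cdot y_t+\sum_iB_t(q_{i,t},y_{i,t})$. Sum this over $t$. Finally, $\Phi_T(Y_T)\ge Y_{i^*,T}-P(\eta_T)$, since at a point mass $\Psi_T$ equals

$$\int_{1/N}^1\frac{1-x}{x\,\eta_T(x)}\,dx+(N-1)\int_0^{1/N}\frac{dx}{\eta_T(x)}\le P(\eta_T).\qquad\blacksquare$$

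The second lemma bounds $B_t$. In part (a), the learning rate may be arbitrarily large below a threshold $w$, at a cost proportional to $w$.

**Lemma 2** *Let $0<q\le1$, $\theta>0$ and $\theta y\le1/2$.*

*(a) If $y\ge0$, $w\ge q$, and $\eta_t\le\theta$ on $[w,2w]\cap(0,1]$, then $B_t(q,y)\le2q\theta y^2+2(w-q)y$.*

*(b) If $\eta_t\le\theta$ on $[q/2,2q]\cap(0,1]$, then $B_t(q,y)\le2q\min\{|y|,\theta y^2\}$.*

**Proof:** Let $x^*$ attain the maximum in $B_t$, so that $B_t\le(x^*-q)y$. The objective is concave, with derivative $y-\int_q^xdu/(u\eta_t(u))$.

For (a), the point $we^{\theta y}$ lies in $[w,2w]$. Either it exceeds $1$, or the derivative there is nonpositive. So $x^*\le we^{\theta y}\le w(1+2\theta y)$, and

$$B_t\le2q\theta y^2+(w-q)(1+2\theta y)y\le2q\theta y^2+2(w-q)y.$$

For (b) with $y\ge0$, apply (a) with $w=q$. If $-1/2\le\theta y<0$, the derivative at $qe^{\theta y}\in[q/2,q]$ is nonnegative. Then $x^*\ge q(1+\theta y)$, and $B_t\le q\theta y^2\le q|y|$. If $\theta y<-1/2$, then $B_t\le q|y|\le2q\theta y^2$. ■

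We can now prove the main theorem.

**Theorem 3** *Let $G>0$. On every instance that obeys a profile $(S_j)$ and has $G_{\rm OPT}\le G$, algorithm WEXP(Rank) with inputs $S=S_0$ and $G$ satisfies*

$$E[\text{Regret}]\le24\sqrt G\,\Big(\sqrt{S\Lambda(S,G)}+\sum_{j=1}^J\sqrt{2^jS_j}\Big).$$

**Proof:** Write $\Lambda=\Lambda(S,G)$ and $\gamma=2(\sqrt{S\Lambda}+\Gamma)/\sqrt G$. The claimed bound is $12\gamma G$, and the regret is at most $G$, so we may assume $\gamma\le1/2$. In particular $\alpha S\le\gamma/8\le1/16$. Since $e^{(n)}(a)$ is nonincreasing in $n$,

$$8\alpha\,e^{(1)}(a)\le\mu(a)\le8\alpha\,e^{(1)}(a)+2\sum_{j=1}^J\sqrt{\frac{2^j}{\hat S_{j,t}G}}\;e^{(n_j)}(a).$$

Summing over $a$, and using $1\le s_t(1)\le S$ and $s_t(n_j)\le\hat S_{j,t}\le S_j$, gives $8\alpha\le\gamma_t\le\gamma$.

*One round.* Let $a$ be the action drawn, and put

$$z=\frac{\mu(a)r(a)}{p(a)}\le1,\qquad u=q\cdot y=\frac{\tilde p(a)r(a)}{p(a)}\le2.$$

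Rank the original experts by decreasing $e_i(a)$. Place those with rank in $[n_j,n_{j+1})$ in class $j$, and place expert $0$ in class $0$. Class $j$ has at most $n_{j+1}$ members. Each member $i$ satisfies $\alpha_je_i(a)\le\mu(a)/8$. For original experts this follows from the definition of $\mu$, and for expert $0$ it follows from $\gamma_t\ge8\alpha$. Hence

$$\alpha y_i\le\alpha_jy_i\le z/8.\tag{3}$$

For $i$ in class $j$, take $w_i=\max\{q_i,\xi_{j+1}\}$. If $x\in[w_i,2w_i]$, then $j(x)\le j$, and so

$$\eta(x)\le\alpha_j+2\alpha S(q_i+\xi_{j+1})\le2\alpha_j+2\alpha Sq_i=:\theta_i.$$

By (3) and $q_iy_i\le u$, we have $\theta_iy_i\le(z+\gamma u)/4\le1/2$. Lemma 2(a) now gives

$$\sum_iB_t(q_i,y_i)\le2u\cdot\frac{z+\gamma u}{4}+2\sum_{j=0}^Jn_{j+1}\,\xi_{j+1}\,\frac z{8\alpha}\le\frac54z+\gamma u,\tag{4}$$

where we used $u\le2$ and $\sum_{j\ge1}1/n_j\le1$.

*The penalty.* On $[\xi_1,1]$ the rate is $\alpha(1+Sx)$. With $v=\max\{\xi_1,1/N\}$, this interval contributes at most

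$$\frac1\alpha\Big(1+\int_v^\infty\frac{dx}{x(1+Sx)}\Big)=\frac1\alpha\Big(1+\ln\Big(1+\frac1{Sv}\Big)\Big)$$

to $P(\eta_T)$. We have $1/(Sv)=\min\{16\sqrt{G/(S\Lambda)},\,(M+1)/S\}\le16e^{\Lambda-1}$. So the contribution is at most $(\Lambda+\ln17)/\alpha\le4\Lambda/\alpha=16\sqrt{SG\Lambda}$.

For $1\le j\le J$, the interval $[\xi_{j+1},\xi_j)$ contributes at most $\ln(\xi_j/\xi_{j+1})/\alpha_{j,T}=2^{j+1}(\ln2)/\alpha_{j,T}$. The remaining interval $(0,\xi_{J+1})$ contributes at most $N\xi_{J+1}/\alpha_{J,T}\le1/\alpha_{J,T}$, because $N\le n_{J+1}$. Now $2^{j+1}\ln2+1\le2^{j+1}$ for $j\ge1$, and $1/\alpha_{j,T}\le4\sqrt{S_jG/2^j}$. Thus

$$P(\eta_T)\le16\sqrt{SG\Lambda}+8\Gamma\sqrt G\le8\gamma G.\tag{5}$$

*Taking expectations.* Every recommended action has $p(a)>0$. Therefore $E_t[y_i]=e_i\cdot r$, $E_t[u]=\tilde p\cdot r$, and $E_t[z]=\mu\cdot r\le\gamma\,e_0\cdot r$. Let $H=E[\sum_t\tilde p_t\cdot r_t]$ and $G^+=\max_{0\le i\le M}E[G_i]$. Lemma 1, (4) and (5) give

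$$G^+-H\le8\gamma G+\tfrac54\gamma G^++\gamma H.$$

Since $G^+\ge G_{\rm OPT}$ and $\frac54\gamma<1$, this implies $(1+\gamma)H\ge(1-\frac54\gamma)G_{\rm OPT}-8\gamma G$. Finally,

$$E[G_{\rm ALG}]\ge(1-\gamma)H\ge(1-2\gamma)(1+\gamma)H\ge(1-4\gamma)G_{\rm OPT}-8\gamma G,$$

so the expected regret is at most $12\gamma G$. ■

**Corollary 4** *For every profile, the bound of Theorem 3 is $\mathcal{O}(\sqrt{SG\ln(eM/S)})$.*

**Proof:** Clearly $\Lambda\le\ln(eM/S)$. Let $j^*\ge1$ be the least index with $n_{j^*}>M/S$. Then $2^{j^*}\le2+2\log_2(M/S)$. The terms of $\Gamma$ with $j<j^*$ sum to $\mathcal{O}(\sqrt{2^{j^*}S})$. For $j\ge j^*$, the $j$-th term is at most $\sqrt{2^jM/n_j}$. This quantity is at most $\sqrt{2^{j^*}S}$ at $j=j^*$, and it shrinks by a factor of at least $\sqrt2$ at each later step. ■

**Bounds in Terms of the Average Capacity** For a family $f=(f_1,\dots,f_M)$ of nonnegative vectors on the actions, let

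$$\kappa(f)=\sup_q\sum_a\frac{\sum_iq_if_i(a)^2}{\sum_iq_if_i(a)},$$

where $q$ ranges over distributions on experts and $0/0=0$. The capacity of [ECMR24] is $C_t=\kappa(e_t)-1$. We define a *trimmed capacity* by allowing $n$ units of advice to be deleted:

$$c_t(n)=\min\Big\{C_t,\ \min\big\{\kappa(f)\ :\ 0\le f_i\le e_{i,t},\ \textstyle\sum_i\|e_{i,t}-f_i\|_1\le n\big\}\Big\}.$$

The inner minimum exists because $\kappa$ is lower semicontinuous. Let $\bar C=\frac1TE[\sum_tC_t]$ and $\bar c(n)=\frac1TE[\sum_tc_t(n)]$.

**Theorem 5** *For every $T$ and every $C\ge\bar C$, writing $C_+=\max\{1,C\}$, algorithm WEXP(Scale) satisfies*

$$E[\text{Regret}]=\mathcal{O}\Big(\sqrt{CT\Lambda(C_+,T)}+\sum_{j\ge1}\sqrt{2^j\,T\,\bar c(C_+n_j)}+\ln M\Big).$$

Two choices of $C$ are worth noting. First take $C=\bar C$. We have $\bar c(n)\le\bar C$ for all $n$, and $\bar c(n)=0$ for $n\ge M$. Only terms with $2^j\le1+\log_2(M/C_+)$ remain, so the bound is at most $\mathcal{O}(\sqrt{\bar CT\ln(eM/C_+)}+\ln M)$. This is the guarantee of [CEEO25].

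Next take $C=S$. Clipping every $e_{i,t}(a)$ at $e_t^{(n)}(a)$ deletes at most $Sn$ units, and $\kappa(f)\le\sum_a\max_if_i(a)$. Hence $c_t(Sn)\le s_t(n)$. Up to constants and the additive $\ln M$, we obtain (1) with $G=T$ and with each $S_j$, $j\ge1$, replaced by the average of $s_t(n_j)$.

**Proof:** We have $q\cdot y=0$, $y_i\le1$ and $E_t[y_i]=(e_i-p)\cdot r$. For an expert at scale $k$, $[q_i/2,2q_i]\subseteq I_k$, so Lemma 2(b) applies with $\theta=1/b_{k,t}\le1/2$. It gives $E_t[\sum_iB_t(q_i,y_i)]\le2\sum_k\delta_{k,t}$. Also $\int_{I_k}\min\{M,1/x\}\,dx\le3$ for every $k$. By Lemma 1,

$$E[\text{Regret}]\le5\,E\Big[\sum_{k=0}^{\bar k}b_{k,T+1}\Big]=\mathcal{O}(\ln M)+5\,E\Big[\sum_{k=0}^{\bar k}(b_{k,T+1}-2)\Big].\tag{6}$$

Suppose that $\delta_{k,t}\le v_{k,t}/b_{k,t}+\epsilon_{k,t}$ for some nonnegative $v_{k,t}$ and $\epsilon_{k,t}$. Since $\delta_{k,t}\le2\le b_{k,t}$,

$$b_{k,t+1}^2-b_{k,t}^2\le3b_{k,t}\delta_{k,t}\le3v_{k,t}+3b_{k,T+1}\epsilon_{k,t}.$$

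Sum over $t$, solve the quadratic inequality, and apply Cauchy–Schwarz. For any set $\mathcal K$ of scales, this gives

$$\sum_{k\in\mathcal K}(b_{k,T+1}-2)\le\sqrt{3|\mathcal K|\sum_t\sum_{k\in\mathcal K}v_{k,t}}+3\sum_t\sum_{k\in\mathcal K}\epsilon_{k,t}.\tag{7}$$

On each round we have two choices of $(v,\epsilon)$.

*The untrimmed choice* is $\epsilon_k=0$ and $v_k=\sum_{i\in U_k}q_i\sum_a(e_i(a)-p(a))^2/p(a)$. Then $\sum_kv_k\le C_t$. Moreover $v_k\le|U_k|\le2^{k+1}$, because each expert contributes at most $\sum_aq_ie_i(a)^2/p(a)\le1$.

*The trimmed choice* uses a family $f$ obtained by deleting at most $n$ units. For $x\ge0$, any real $x'$ and $c>0$, comparing $x$ with $|x'|$ shows that

$$\min\{|x+x'|,(x+x')^2/c\}\le2x+4x'^2/c.$$

Apply this with $x=e_i(a)-f_i(a)$, $x'=f_i(a)-p(a)$ and $c=b_kp(a)$. Then use $x'^2\le f_i(a)^2+p(a)^2$, the identity $\sum_ap(a)=\|f_i\|_1+\|e_i-f_i\|_1$, and $b_k\ge2$. We find that we may take

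$$v_k=4\sum_{i\in U_k}q_i\Big(\sum_a\frac{f_i(a)^2}{p(a)}+\|f_i\|_1\Big),\qquad\epsilon_k=4\sum_{i\in U_k}q_i\|e_i-f_i\|_1.$$

We have $p\ge\sum_iq_if_i$, and $\sum_iq_i\|f_i\|_1\le\kappa(f)$ by Jensen's inequality. Thus $\sum_kv_k\le8\kappa(f)$.

Suppose all weights at the scales in $\mathcal K$ are at most $\xi$. Taking on each round the choice that attains $c_t(n)$, we get

$$\sum_{k\in\mathcal K}v_{k,t}\le8c_t(n),\qquad\sum_{k\in\mathcal K}\epsilon_{k,t}\le4\xi n.\tag{8}$$

We may assume $C\le T$, since otherwise the theorem is trivial. Let $k_0=\lfloor\log_2C_+\rfloor$ and $k_1=\lceil\log_2T\rceil$. Divide the scales $0,\dots,\bar k$ into the following blocks.

- For each $k<k_0$, apply (7) to $\{k\}$ with $v_{k,t}\le2^{k+1}$. Such scales exist only if $C\ge2$, and together they contribute $\mathcal{O}(\sqrt{CT})$.
- There are $\mathcal{O}(\Lambda(C_+,T))$ scales with $k_0\le k<k_1+4$. By (7) with the untrimmed choice and Jensen's inequality, their expected contribution is $\mathcal{O}(\sqrt{CT\Lambda(C_+,T)})$.
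- For each $j\ge1$, consider the at most $2^{j+1}$ scales with $k_1+2^{j+1}\le k<k_1+2^{j+2}$. Their weights are at most $\xi=1/(4n_j^2T)$. By (7) and (8) with $n=C_+n_j$, their expected contribution is at most $\sqrt{48\cdot2^jT\,\bar c(C_+n_j)}+3C_+/n_j$.

Since $\sum_{j\ge1}C_+/n_j\le C_+\le1+\sqrt{CT}$, substituting into (6) completes the proof. ■

## 6 Lower Bounds

Both terms of (2) come from one construction. There is a *default* action and a collection of *windows*. A window $W$ is a fixed interval of $\tau_W$ rounds. It has a non-default action, an integer $h_W\ge1$, a gap $\Delta_W=1/(8h_W)$, and $d_W$ hidden signs. All signs are independent and uniform on $\{-1,+1\}$. Windows that overlap have different actions and the same gap $\Delta$. The default pays $(1+\Delta)/2$ on rounds covered by a window, and $1/2$ on other rounds.

A window runs one *test* for each of its signs, in order. During a test with sign $\sigma$, the window's action pays a fresh Bernoulli reward with mean $\frac12+\sigma\Delta_W$. Let $X$ be the number of ones minus the number of zeros that the learner has observed in this test. When $|X|$ reaches $h_W$ the test is complete, and the next test starts on the following round. Testing stops when the window ends or all its tests are complete. A non-default action with no running test pays $0$.

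A *design* consists of such windows, a rule for the advice, and a random expert $I$, with the following properties.

1. The advice on a round is determined by the learner's earlier actions and observations and by the signs of windows that have ended.
2. $I$ is determined by the signs and an independent random choice. It *visits* a set of pairwise disjoint windows. It recommends a visited window's action while a test with sign $+1$ is running there, and it recommends the default at all other times.
3. The event that $I$ visits $W$ has probability $\pi_W$. It is independent of the pair formed by the signs of $W$ and the play up to the end of $W$.

**Lemma 6** *For every design and every algorithm, some realization of the design's randomness gives an instance with*

$$E[\text{Regret}]\ge\frac1{64}\sum_W\min\{\pi_W\tau_W/h_W,\ d_Wh_W\}.$$

**Proof:** Fix $W$ and drop its subscript. Condition on the play so far and on the signs of windows that have ended. By property 1, the likelihood factors over the remaining signs. So the sign of a running test has conditional mean $\bar\sigma=\tanh(X\operatorname{artanh}2\Delta)$. Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\bar\sigma|\le2\Delta|X|\le1/4$. Let $\rho$ be the probability that all tests of $W$ are completed. We compare both the learner and $I$ with the default.

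Each pull of a running test earns at least $\Delta/4$ less than the default in conditional expectation. It also increases $X^2$ by $1+4\Delta\bar\sigma X\le2$ in conditional expectation. If all tests are completed, their final values of $X^2$ sum to $dh^2$. So the expected number of pulls of tests in $W$ is at least $\rho dh^2/2$, and these pulls cost the learner at least $\rho dh/64$. No action without a running test earns more than the default.

With probability $1-\rho$ the tests are not all completed, and then a test is running on every round of $W$. A running test has sign $+1$ with conditional probability at least $3/8$, in which case its action beats the default by $\Delta/2$ on average. By properties 2 and 3, visits to $W$ add at least

$$\pi\tau(1-\rho)\cdot\frac38\cdot\frac\Delta2\ge\frac{(1-\rho)\pi\tau}{64h}$$

to the expected advantage of $I$ over the default.

Adding the two contributions and summing over $W$ gives the claimed lower bound for $E[G_I-G_{\rm ALG}]$. Fixing the design's randomness fixes $I$, and some realization achieves at least the average. ■

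**Theorem 7** *Let $(S_j)$ be an integer profile with $2\le S\le A$, and let $T\ge2$. Over adaptive instances with deterministic experts that obey the profile, the minimax expected regret is*

$$\Theta\Big(\min\Big\{T,\ \sqrt{ST\Lambda(S,T)}+\sum_{j=1}^J\sqrt{2^j(S_j-1)\,T}\Big\}\Big).$$

**Proof:** We prove a lower bound for each term, and then the upper bound. In both designs, experts recommend the default unless stated otherwise. At most $S-1$ windows cover any round, so $S$ actions suffice.

*The first term.* Assume $T\ge S$. Let $K=\lfloor S/2\rfloor$ and $L=1+\lfloor\log_8(\min\{M,T\}/S)\rfloor$. Arrange $K2^L\le M$ experts into $K$ knockout tournaments with $L$ stages each. Every match is a window with one test. The left contestant recommends the window's action while the test runs. It advances if the sign is $+1$, and otherwise the right contestant advances. Let $I$ be the champion of a uniformly random tournament; it visits the matches it plays.

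Stage $l$ has $N_l=K2^{L-l}$ matches. Run the stages in order, with $K$ matches at a time, and give each match of stage $l$

$$\tau_l=\lfloor T/(L2^{L-l})\rfloor$$

rounds. This uses at most $T$ rounds in all. Since $T\ge S8^{L-1}$ and $L\le2^{L-1}$, we have $\tau_l\ge S2^{L-1}\ge N_l$. Set $h_l=\lfloor\sqrt{\tau_l/N_l}\rfloor\ge1$.

Whether $I$ visits a given match of stage $l$ depends only on the choice of tournament and the signs of later stages, and has probability $1/N_l$. So this is a design. At most $K+1\le S$ actions are recommended on a round, and only the default has more than one vote, so the profile is obeyed. Lemma 6 gives regret at least

$$\frac1{64}\sum_{l=1}^LN_lh_l\ge\frac1{128}\sum_{l=1}^L\sqrt{N_l\tau_l}\ge\frac1{128}\sqrt{KTL/2}=\Omega\big(\sqrt{ST\Lambda(S,T)}\big).$$

If $T<S$, the same design with $T$ in place of $S$ gives $\Omega(T)$, which settles that case. From now on $T\ge S$.

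*The second term.* Assume first that $T\ge\Gamma_-^2$. Put $S_{J+1}=1$, and for $1\le j\le J$ define

$$K_j=S_j-S_{j+1},\qquad g_j=\sqrt{2^jK_j},\qquad g=\sum_{j=1}^Jg_j.$$

From $\sqrt{K_j}\le\sqrt{S_j-1}\le\sum_{l\ge j}\sqrt{K_l}$ we get $g\le\Gamma_-\le4g$. If $g<16\sqrt S$, the first design already gives $\Omega(\Gamma_-\sqrt T)$. Otherwise let

$$\mathcal J=\{j\ :\ 5\le j\le J,\ g_j\ge2^{-j}g\}.$$

Indices $j\le4$ contribute at most $\sqrt{30S}\le6g/16$ to $g$, and the other omitted indices contribute at most $g/16$. Hence $\sum_{j\in\mathcal J}g_j\ge g/2$.

We build a pipeline with one stage for each $j\in\mathcal J$. Each expert passes through the stages in decreasing order of $j$. Different experts start at different times, so that the stages can operate simultaneously.

Let $N_j$ be the power of two in $[K_jg/g_j,\,2K_jg/g_j)$, and let $V=\max_{j\in\mathcal J}N_j$. Then $N_j\ge K_j$. Because $K_jg/g_j=gg_j/2^j$, we also have

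$$V\le g^2\le4^jg_j^2=8^jK_j\qquad(j\in\mathcal J).\tag{9}$$

Put $T'=T/3$, $\ell_j=T'K_j/N_j$, and $o_j=\ell_j+2\sum_{l\in\mathcal J,\,l>j}\ell_l$. Note that $T'g_j/(2g)\le\ell_j\le T'g_j/g$, so $\sum_j\ell_j\le T'$. Stage $j$ has $N_j$ windows with $d_j=2^{j-2}$ tests each. For $0\le m<N_j$, window $m$ consists of the integers in

$$\big(o_j+mT'/N_j,\ \ o_j+mT'/N_j+\ell_j\big].$$

Any round lies in at most $K_j$ windows of stage $j$. All windows use $h=\lceil\sqrt T/g\rceil\le2\sqrt T/g$.

A *route* $v\in\{0,\dots,V-1\}$ uses window $\lfloor vN_j/V\rfloor$ of stage $j$. Since $T'/N_j\le\ell_j$, this window is contained in $vT'/V+(o_j-\ell_j,\,o_j+\ell_j]$. So the windows of a route are disjoint, occur in decreasing order of $j$, and lie in $(0,T]$. Each window of stage $j$ belongs to exactly $V/N_j$ routes.

An expert consists of a route and a guess for every sign on that route. It is *live* in a window of its route if all its guesses for the earlier windows were right. A live expert recommends the window's action while a test for which it guessed $+1$ is running. Let $I$ have a uniformly random route and all guesses right. This is a design, with $\pi_W=1/N_j$ at stage $j$.

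We check the profile. A route has at most $2^{j-1}$ signs at stages $l\le j$. By (9), the number of live experts in a window of stage $j$ is at most

$$(V/N_j)\,2^{2^{j-1}}\le2^{3j+2^{j-1}}\le n_j,$$

where the last step uses $j\ge5$. So, for any $0\le j\le J$, an action with at least $n_j$ votes is either the default or belongs to a stage $l\ge j$. There are at most $1+\sum_{l\in\mathcal J,\,l\ge j}K_l\le S_j$ such actions. With $j=\max\mathcal J$, the total number of experts used is at most $V2^{2^{j-1}}\le K_jn_j\le M$.

Since $T\ge g^2$ and $g\ge g_j\ge\sqrt{32}$, we have $\ell_j\ge gg_j/6\ge1$. So every window of stage $j$ has $\tau_W\ge\ell_j/2\ge Tg_j/(12g)$. Also $N_jd_j\ge gg_j/4$. Lemma 6 gives regret at least

$$\frac1{64}\sum_{j\in\mathcal J}\min\Big\{\frac{Tg_j}{12gh},\ \frac{gg_jh}4\Big\}\ge\frac1{64}\sum_{j\in\mathcal J}\frac{g_j\sqrt T}{24}=\Omega(\Gamma_-\sqrt T).$$

If $T<\Gamma_-^2$, repeatedly subtract one from the last entry of the profile that exceeds $1$. Each step divides $\Gamma_-$ by at most $1+\sqrt2$, until $\Gamma_-$ reaches $\sqrt2\le\sqrt T$. So some smaller profile has $\sqrt T/3\le\Gamma_-\le\sqrt T$, and it forces regret $\Omega(T)$.

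*The upper bound.* Regret never exceeds $T$. If $S_J\ge2$, then $\Gamma\le\sqrt2\,\Gamma_-$, and Theorem 3 with $G=T$ suffices. Otherwise let $j_1\ge1$ be the first index with $S_{j_1}=1$. On each round, fewer than $Sn_{j_1}$ experts dissent from the most popular action. Let $M'=\min\{M,TSn_{j_1}\}$.

If $M'=M$, run WEXP(Rank) directly. Otherwise run it on $M'$ proxies. An unassigned proxy recommends the most popular action. When an expert first dissents, it receives an unassigned proxy, which copies it from that round on. At least one proxy is never assigned, and no action has more votes among the proxies than among the experts.

Each expert $i$ then has a proxy whose advice equals its own on all $T$ rounds. The index of that proxy may be random. However, Lemma 1 holds on every sample path, and the proxy's estimates are exactly the unbiased estimates for $i$. So the proof of Theorem 3 applies with $M'$ in place of $M$, with $G^+$ taken over the original experts and expert $0$.

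In the resulting bound, the terms of $\Gamma$ with $j<j_1$ sum to at most $\sqrt2\,\Gamma_-$. The others sum to $\mathcal{O}(\sqrt{\ln M'})$. The proof is completed by noting that

$$\ln M'\le\ln\frac{\min\{M,T\}}S+2\ln S+2^{j_1}=\mathcal{O}\big(S\Lambda(S,T)+\Gamma_-^2\big).\qquad\blacksquare$$

For $2\le G\le T$, we can run these designs for $\lfloor G\rfloor$ rounds and pay zero afterwards. Hence the minimum of $G$ and the bound (1) is optimal, up to a constant, for every integer profile with $S_J\ge2$.

**Sequences Fixed in Advance** The designs above react to the learner, as does the construction of [CIM25]. For fixed sequences, the product construction of [SL16] gives a somewhat weaker bound. Take any $j$ with $k=S_j\ge2$, and split the rounds evenly into $b=\min\{T,1+\lfloor\log_kn_j\rfloor\}$ phases. Use one expert for each of the $k^b\le M$ ways to choose one of $k$ actions in every phase. Any remaining experts recommend the first action. Every other action has at most $n_j$ votes, so the profile is obeyed.

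By [ACBFS02], some distribution on reward sequences of length $\tau$ forces regret $\Omega(\min\{\tau,\sqrt{k\tau}\})$ on every $k$-armed bandit algorithm. Using it independently in each phase gives $\Omega(\min\{T,\sqrt{kbT}\})$. This is $\Omega(\min\{T,\sqrt{2^jS_jT/\log S}\})$, and for $j=0$ it is $\Omega(\min\{T,\sqrt{ST}\})$. Grouping the nonzero terms of $\Gamma_-$ by $\lfloor\log_2(S_j-1)\rfloor$ shows that $\Gamma_-$ is at most $\mathcal{O}(\log S)$ times its largest term. So for fixed sequences, (2) is correct to within a factor $\mathcal{O}(\log^{3/2}S+\sqrt{\log T})$, which does not depend on $M$.

## 7 Conclusions

The factor $\log M$ in the bound of McMahan and Streeter has to be paid only for actions with very many backers. A learning rate that depends on each expert's weight achieves this without advance knowledge of the vote counts, and the same device improves the capacity bound with no tuning at all. For deterministic experts and adaptive adversaries, (2) gives the minimax regret for every profile and horizon. We have not determined the rate up to constants for sequences fixed in advance, and we do not claim that the trimmed capacity is the right measure for every family of randomized experts.

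## References

[AB10] Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *J. Mach. Learn. Res.*, 11:2785–2836, 2010.

[ABL18] Zeyuan Allen-Zhu, Sébastien Bubeck, and Yuanzhi Li. Make the minority great again: First-order regret bound for contextual bandits. In *ICML*, 2018.

[ACBFS02] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[BCL18] Sébastien Bubeck, Michael B. Cohen, and Yuanzhi Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

[CEEO25] Nicolò Cesa-Bianchi, Khaled Eldowa, Emmanuel Esposito, and Julia Olkhovskaya. Improved regret bounds for bandits with expert advice. *J. Artif. Intell. Res.*, 2025. arXiv:2406.16802.

[CHZ24] Houshuang Chen, Yuchen He, and Chihao Zhang. On interpolating experts and multi-armed bandits. In *ICML*, 2024. arXiv:2307.07264.

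[CIM25] Zachary Chase, Shinji Ito, and Idan Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[dREGK14] Steven de Rooij, Tim van Erven, Peter Grünwald, and Wouter M. Koolen. Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 15, 2014.

[ECMR24] Khaled Eldowa, Nicolò Cesa-Bianchi, Alberto Maria Metelli, and Marcello Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

[GCGM13] Eyal Gofer, Nicolò Cesa-Bianchi, Claudio Gentile, and Yishay Mansour. Regret minimization for branching experts. In *COLT*, 2013.

[Ito24] Shinji Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *NeurIPS*, 2024.

[Kal14] Satyen Kale. Multiarmed bandits with limited expert advice. In *COLT*, 2014.

[MS09] H. Brendan McMahan and Matthew Streeter. Tighter bounds for multi-armed bandits with expert advice. In *COLT*, 2009.

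[SL16] Yevgeny Seldin and Gábor Lugosi. A lower bound for multi-armed bandits with expert advice. In *European Workshop on Reinforcement Learning*, 2016.

[Zha26] Mengxiao Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
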